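\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[mathscr]{eucal}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thmtools,thm-restate,fullpage,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tensor}[1]{\bm{\mathscr{#1}}}
\newcommand{\X}{\tensor{X}}
\newcommand{\Y}{\tensor{Y}}
\newcommand{\U}{\tensor{U}}
\newcommand{\V}{\tensor{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

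\title{Tight Approximation Guarantees for Tucker Decomposition\\ from Gram Matrices of Unfoldings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the Tucker factors of an order-$N$ tensor can be chosen from the Gram matrices of its unfoldings with at most $k$ row modes. The higher-order singular value decomposition (HOSVD) uses $k=1$ and has approximation ratio $N$. We prove that the best ratio over all algorithms, including randomized ones with unlimited time, is within an additive $1$ of $N/k^2$. For $k<N/2$, it is exactly the approximate inclusion--exclusion constant of Linial and Nisan. In particular, HOSVD is optimal for the information it uses if the rank is unrestricted. At a fixed rank $R\ge2$, the best ratio for $k=1$ drops to $(1-1/R)N+O(\sqrt N)$, and a randomized variant of HOSVD attains it. At rank one, the best ratio is $\Theta(1+\sqrt N/k)$, and HOSVD is asymptotically optimal for $k=1$, with ratio $(0.319\ldots+o(1))\sqrt N$.
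\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

The Tucker decomposition compresses a tensor by keeping one low-dimensional subspace in each mode, and it is a standard tool for multiway data \citep{kolda}. For $\X\in\R^{I_1\times\dots\times I_N}$ and a multilinear rank $\mat r=(R_1,\dots,R_N)$, the smallest possible reconstruction error is
\[
L(\X,\mat r)=\min_{\tensor G,\mat A^{(1)},\dots,\mat A^{(N)}}
\norm{\X-\tensor G\times_1\mat A^{(1)}\times_2\dots\times_N\mat A^{(N)}}_{\mathrm F}^2,
\]
where $\tensor G\in\R^{R_1\times\dots\times R_N}$ and $\mat A^{(n)}\in\R^{I_n\times R_n}$. The \emph{higher-order singular value decomposition} (HOSVD) of \citet{hosvd} takes the columns of $\mat A^{(n)}$ to be the top $R_n$ eigenvectors of $\mat X_{(n)}\mat X_{(n)}^\intercal$, the Gram matrix of the mode-$n$ unfolding. Its worst case is known.

\begin{theorem}[HOSVD ratio; \citealp{hosvd,fg}]
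The error of HOSVD is at most $N\cdot L(\X,\mat r)$. For $N\ge2$, the factor $N$ cannot be lowered, even for $\mat r=(2,\dots,2)$.
\end{theorem}

\citet{fg} explain their bad example by two features of HOSVD: it is greedy, and it examines each mode in isolation. The first is a design choice, while the second is a lack of information. To separate them, we let the algorithm be arbitrary and vary what it sees.
\begin{quote}
\emph{What is the best approximation ratio of an algorithm that chooses the factor matrices from the Gram matrices of all unfoldings with at most $k$ row modes?}
\end{quote}
We call such an algorithm \emph{$k$-local}. For a cubical tensor of side $I$, it reads $\binom Nk I^{2k}$ numbers in place of $I^N$. If $\X$ is a quantum state, these numbers are its $k$-body reduced density matrices. An easy upper bound is $\lceil N/k\rceil$: split the modes into blocks of size at most $k$, and solve each block optimally.

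\subsection{Our Contribution}

We show that the answer is $N/k^2$, up to an additive $1$. Let $\rho(N,k)$ be the best ratio of a randomized $k$-local algorithm on tensors of order $N$, with no limit on running time. Define
\begin{equation}\label{eq:lambda}
\Lambda(N,k)=\min\Bigl\{\max_{j\in[N]}p(j)\;:\;p\in\R[x],\ \deg p\le k,\ p(0)=0,\ p(j)\ge1\text{ for all }j\in[N]\Bigr\}.
\end{equation}
This constant governs how well the size of a union of $N$ sets is determined by the sizes of the intersections of at most $k$ of them \citep{ln}.

\begin{restatable}[Optimal local ratio]{theorem}{MainThm}\label{thm:main}
For $N\ge2$ and $1\le k\le N$, we have $\rho(N,k)\le\Lambda(N,k)$, with equality if $k<N/2$. In all cases,
\[
\Bigl|\rho(N,k)-\frac N{k^2}\Bigr|\le1 .
\]
Moreover, $\rho(N,1)=N$ for $N\ge3$, and $\rho(N,2)=\lfloor(N+1)^2/4\rfloor/N$ for $N\ge5$.
\end{restatable}

Thus the lower bound for HOSVD extends to every rule that uses the same Gram matrices, even one that is randomized and coordinates its choices across modes. A constant ratio requires $k=\Omega(\sqrt N)$, and this suffices.

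Our hard tensors have large target rank, whereas the example of \citet{fg} has target rank two. This difference is necessary. Let $\rho_R(N,k)$ be the best ratio when $\mat r=(R,\dots,R)$.

\begin{restatable}[Fixed rank]{theorem}{FixedThm}\label{thm:fixed}
Fix $R\ge2$. Then $\rho_R(N,k)=\Theta(1+N/k^2)$ uniformly in $1\le k\le N$, and
\[
\rho_R(N,1)=\Bigl(1-\frac1R\Bigr)N+O(\sqrt N).
\]
The last bound is attained using only the top $R+1$ eigenpairs of each single-mode Gram matrix.
\end{restatable}

At rank two, therefore, greed accounts for asymptotically half of the worst-case error of HOSVD, and missing information accounts for the other half. At rank one, the growth rate changes.

\begin{restatable}[Rank one]{theorem}{OneThm}\label{thm:one}
We have $\rho_1(N,k)=\Theta(1+\sqrt N/k)$ uniformly in $1\le k\le N$. Both $\rho_1(N,1)$ and the ratio of HOSVD at rank $(1,\dots,1)$ equal $(\kappa+o(1))\sqrt N$, where
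\[
\kappa=\max_{x>0}\frac{1-e^{-x^2/4}}{x}=0.319\ldots
\]
\end{restatable}

Our upper bounds for $k\ge2$ solve nonconvex problems exactly. They show what the Gram matrices determine, and we do not claim that they can be attained in polynomial time.

\subsection{Related Work}

\citet{fg} proved that the ratio $N$ is tight for three specific methods: HOSVD, ST-HOSVD \citep{sthosvd}, and HOOI \citep{hooi}. Our construction generalizes their top and bottom components. The last two methods are not local for small $k$, because they form Gram matrices after projecting the other modes. The same holds for the adaptive compression sweep of \citet{cc}, whose guarantee for tensor trains does not depend on the order.

For rank one, \citet[Section 2]{bakshi} gave two nearly product states that show that one-qubit marginals do not determine a good product approximation. This is the closest earlier lower bound for a class of local algorithms that we know of. We use one of their states to obtain the constant $\kappa$. We know of no earlier work on the optimal ratio as a function of $k$.

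\citet{ln} introduced approximate inclusion--exclusion and found the order $N/k^2$ using linear programming duality and Chebyshev polynomials. The polynomial and dual weights in Section~\ref{sec:aie} come from their method. Their problem is to estimate one given union. In ours, the algorithm may choose arbitrary subspaces, and it also sees off-diagonal Gram entries. We remove those entries using the codes behind quantum secret sharing \citep{cgl} and quantum error correction \citep{cs,steane}.

\section{Preliminaries}

\subsection{Notation}

All input tensors are real. We write $\norm{\cdot}$ for the Frobenius norm of a tensor and the spectral norm of an operator. Factor matrices have orthonormal columns, and we identify $\mat P_n=\mat A^{(n)}{\mat A^{(n)}}^\intercal$ with the operator $\X\mapsto\X\times_n\mat P_n$. These operators commute. With the optimal core, the reconstruction is $\mat P\X$, where $\mat P=\mat P_1\cdots\mat P_N$ \citep[Section 4.2]{kolda}. Its error is
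\[
\err(\X,\mat P)=\norm{\X-\mat P\X}^2=\inner{\X,(\mat I-\mat P)\X},
\]
and $L(\X,\mat r)$ is the minimum of this quantity over $\mat P$.

\subsection{Local Algorithms}

For $S\subseteq[N]$, let $\mat X_{(S)}$ be the unfolding whose rows are indexed by the modes in $S$, and let
$\mat M_S(\X)=\mat X_{(S)}\mat X_{(S)}^\intercal$. We abbreviate $\mat M_{\{n\}}$ to $\mat M_n$. If $T\subseteq S$, then $\mat M_T$ is a partial trace of $\mat M_S$. Two tensors of the same shape are \emph{$k$-twins} if they have the same $\mat M_S$ whenever $|S|\le k$.

\begin{definition}
A \emph{$k$-local algorithm} receives $\mat r$ and $(\mat M_S(\X))_{|S|\le k}$, and returns possibly random factor matrices. Its \emph{ratio} is the least $\rho$ such that $\E\err(\X,\mat P)\le\rho\cdot L(\X,\mat r)$ for all inputs of order $N$.
\end{definition}

As in HOSVD, the core is computed afterward from the whole tensor. An operator is \emph{$k$-local} if it is a sum of symmetric operators that each act on at most $k$ modes.

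\begin{fact}\label{fact}
\leavevmode
\begin{enumerate}
\item If $\mat O$ is $k$-local, then a $k$-local algorithm can compute $\inner{\X,\mat O\X}$. Indeed, a term $\mat O_S$ acting on $S$ contributes $\tr(\mat O_S\mat M_S(\X))$.
\item Let $\X$ be drawn from a finite family of $k$-twins, each with $L(\X,\mat r)\le\delta$. If $\E\err(\X,\mat P)\ge a$ for every fixed $\mat P$, then every $k$-local algorithm has ratio at least $a/\delta$. Indeed, its output is independent of $\X$.
\end{enumerate}
\end{fact}

\subsection{Approximate Inclusion--Exclusion}\label{sec:aie}

The next two lemmas are essentially due to \citet{ln}. Appendix~\ref{app:aie} proves them in the form we need.

\begin{lemma}\label{lem:values}
For $N\ge2$ and $k\ge1$, we have $N/k^2-1\le\Lambda(N,k)\le1+(N-1)/k^2$. Also, $\Lambda(N,1)=N$ and $\Lambda(N,2)=\lfloor(N+1)^2/4\rfloor/N$.
\end{lemma}

\begin{lemma}\label{lem:dual}
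For $N,k\ge1$, there are nonnegative weights $y,z$ on the nonempty subsets of $[N]$, each supported on at most $(N+1)^k$ sets, such that $\sum_Ay(A)=1$, $\sum_Az(A)=\Lambda(N,k)$, and
\[
\sum_{A:\,A\cap S=T}y(A)=\sum_{A:\,A\cap S=T}z(A)
\qquad\text{whenever }\emptyset\ne T\subseteq S\text{ and }|S|\le k.
\]
\end{lemma}

\section{Bounding the Reconstruction Error}

Throughout this section, $\Lambda=\Lambda(N,k)$.

\subsection{A Local Objective}

\begin{lemma}\label{lem:upper}
There is a deterministic $k$-local algorithm with ratio at most $\Lambda$.
\end{lemma}

\begin{proof}
Let $p$ attain \eqref{eq:lambda}, and put $\mat H_{\mat P}=\sum_n(\mat I-\mat P_n)$. This is a sum of commuting projections. Its eigenvalues lie in $\{0,\dots,N\}$, and its kernel is the range of $\mat P$. Hence
\[
\mat I-\mat P\preceq p(\mat H_{\mat P})\preceq\Lambda(\mat I-\mat P).
\]
Since $\deg p\le k$, the operator $p(\mat H_{\mat P})$ is $k$-local. By Fact~\ref{fact}, the algorithm can return a $\mat P$ that minimizes $\inner{\X,p(\mat H_{\mat P})\X}$. If $\mat Q$ attains $L(\X,\mat r)$, then
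\[
\err(\X,\mat P)\le\inner{\X,p(\mat H_{\mat P})\X}\le\inner{\X,p(\mat H_{\mat Q})\X}\le\Lambda\cdot L(\X,\mat r).\qedhere
\]
\end{proof}

\paragraph{Examples.}
For $k=1$, we have $p(x)=x$, and the algorithm is HOSVD. For $k=2$, it minimizes
\[
\sum_n\norm{(\mat I-\mat P_n)\X}^2-\frac2N\sum_{m<n}\norm{(\mat I-\mat P_m)(\mat I-\mat P_n)\X}^2 .
\]

\subsection{Construction}

Fix a number $m\ge2$ of \emph{colors}, and take $y,z$ from Lemma~\ref{lem:dual}. For $c\in[m]$ and nonempty $A\subseteq[N]$, let $c_A\in\{0,\dots,m\}^N$ be the word that equals $c$ on $A$ and $0$ elsewhere. For each $t\in[m]$, define weights on words by
\begin{equation}\label{eq:mu}
\mu_t(0,\dots,0)=\Lambda,\qquad \mu_t(t_A)=y(A),\qquad \mu_t(c_A)=z(A)\quad(c\ne t).
\end{equation}
All other words have weight zero. Let $W$ be the union of the supports of $\mu_1,\dots,\mu_m$.

\begin{tcolorbox}
\begin{definition}[Tagged construction]\label{def:construction}
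Let $k<N/2$. Choose a prime $q\ge\max\{N,|W|\}$ and an injection $\ell:W\to\F_q$. Index every mode by $\{0,\dots,m\}\times\F_q$, and call the second coordinate the \emph{tag}.

A pair $(w,f)$ is \emph{valid} if $w\in W$ and $f\in\F_q[x]$ has the form $\ell(w)x^k+(\text{terms of lower degree})$. Given $t\in[m]$ and signs $\sigma_{w,f}\in\{\pm1\}$, set
\[
\X_{t,\sigma}\bigl[(w_1,f(1)),\dots,(w_N,f(N))\bigr]=\sigma_{w,f}\sqrt{\mu_t(w)/q^k}
\]
for each valid pair, and set all other entries to zero. The target rank is $\mat r=(mq,\dots,mq)$.
\end{definition}
\end{tcolorbox}

\paragraph{Example.}
For $k=1$, we can let $y$ put weight $1$ on $[N]$ and let $z$ put weight $1$ on each singleton. Color $t$ then occurs only in the word $(t,\dots,t)$. Any other color $c$ occurs in the $N$ words $(0,\dots,c,\dots,0)$. These are the top and bottom components of \citet{fg}.

\paragraph{Key idea.}
The rank constraint forces each mode to give up one color's worth of dimensions. Giving up color $t$ everywhere costs $1$, and giving up any other color costs $\Lambda$. The dual weights hide $t$ from the diagonals of the Gram matrices, and the tags erase the off-diagonal entries. The random signs ensure that rotating the subspaces does not help.

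\subsection{Analysis}

\begin{lemma}\label{lem:twins}
All the tensors $\X_{t,\sigma}$ are $k$-twins.
\end{lemma}

\begin{proof}
Distinct valid pairs have distinct polynomials, which agree at no more than $k$ points. Their indices therefore differ in at least $N-k>k$ modes. If $|S|\le k$, no column of the $S$-unfolding can contain two nonzeros, so $\mat M_S$ is diagonal.

For fixed $w$, interpolation shows that $(f(n))_{n\in S}$ is uniform over $\F_q^S$ as $f$ ranges over its $q^k$ choices. A diagonal entry of $\mat M_S$ with color pattern $v\in\{0,\dots,m\}^S$ thus equals
\[
q^{-|S|}\sum_{w:\,w|_S=v}\mu_t(w).
\]
If $v$ equals $c\ne0$ on a nonempty set $T$ and $0$ on $S\setminus T$, this is independent of $t$ by Lemma~\ref{lem:dual}. Other nonzero patterns have weight zero. The zero pattern receives the rest of the total weight $m\Lambda+1$, so its weight is also independent of $t$.
\end{proof}

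\begin{lemma}\label{lem:average}
For every fixed $\mat P$ of multilinear rank $\mat r$ and uniformly random $(t,\sigma)$,
\[
\E\err(\X_{t,\sigma},\mat P)\ge\frac{(m-1)\Lambda+1}{m}.
\]
\end{lemma}

\begin{proof}
For $c\in\{0,\dots,m\}$, let
\[
d_n(c)=\frac1q\sum_{a\in\F_q}\bigl(1-\mat P_n[(c,a),(c,a)]\bigr)\ge0.
\]
The matrix $\mat I-\mat P_n$ has trace $q$, so $\sum_{c=0}^md_n(c)=1$. Averaging over the signs removes the cross terms:
\[
\E_\sigma\err(\X_{t,\sigma},\mat P)=\sum_{i}\X_{t,\sigma}[i]^2\Bigl(1-\prod_n\mat P_n[i_n,i_n]\Bigr).
\]
Each factor lies in $[0,1]$, so the product is at most any one of its factors. Each tag is uniform given $w$. Hence the entries of a word $w$ contribute at least $\mu_t(w)\max_nd_n(w_n)$.

The average of $\mu_t(c_A)$ over $t$ is $\bar z(A)=((m-1)z(A)+y(A))/m$, for every $c\in[m]$. So $c_A$ contributes at least $\bar z(A)d_{\min A}(c)$ on average. Since $\sum_A\bar z(A)\le\Lambda$, the zero word contributes at least $\sum_A\bar z(A)d_{\min A}(0)$. Altogether,
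\[
\E\err(\X_{t,\sigma},\mat P)\ge\sum_A\bar z(A)\sum_{c=0}^md_{\min A}(c)=\sum_A\bar z(A)=\frac{(m-1)\Lambda+1}{m}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\MainThm*

\begin{proof}
Lemma~\ref{lem:upper} gives the upper bound. Let $k<N/2$. Deleting the $q$ coordinates of color $t$ from every mode removes exactly the words $t_A$, so $L(\X_{t,\sigma},\mat r)\le\sum_Ay(A)=1$. Lemmas~\ref{lem:twins} and~\ref{lem:average} and Fact~\ref{fact} give $\rho(N,k)\ge(1-1/m)\Lambda$. Now let $m\to\infty$.

The numerical claims follow from Lemma~\ref{lem:values}. For the lower estimate when $k\ge N/2$, note that $\rho(N,k)\ge1\ge N/k^2-1$.
\end{proof}

\section{Extensions to Fixed Rank}

In this section, $\mat r=(R,\dots,R)$.

\subsection{Construction with Binary Tags}

The tags in Definition~\ref{def:construction} multiply the rank by $q$. We avoid this by moving them into a few modes of their own.

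\begin{lemma}\label{lem:binary}
Let $R\ge2$ and $b=\lceil\log_2(3R(N+1)^k)\rceil$. If $N>3b$, then $\rho_R(N,k)\ge(1-1/R)\,\Lambda(N-3b,k)$.
\end{lemma}

\begin{proof}
Define the weights \eqref{eq:mu} with $m=R$ and with $N'=N-3b$ in place of $N$. Then $|W|\le1+2R(N+1)^k\le2^b$, so there is an injection $\ell:W\to\F_2^b$. We need a matrix $\mat C\in\F_2^{2b\times3b}$ such that
\begin{itemize}
\item[(a)] $x\mat C$ has Hamming weight greater than $k$ for every nonzero $x\in\F_2^{2b}$;
\item[(b)] no nonzero vector of weight at most $k$ is orthogonal to all of the first $b$ rows.
\end{itemize}
At most $(N+1)^k$ vectors have weight at most $k$. By a union bound, a uniformly random matrix violates each property with probability at most $(N+1)^k2^{-b}\le1/6$. Hence $\mat C$ exists.

Index the first $N'$ modes by $\{0,\dots,R\}$. Give the last $3b$ modes size $R$, and identify two indices in each with $\F_2$. For $w\in W$ and $g\in\F_2^b$, place the value $\sigma_{w,g}\sqrt{\mu_t(w)/2^b}$ at the index $(w,(g,\ell(w))\mat C)$.

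By (a), any two of these indices differ in more than $k$ modes. By (b), any $k$ tag bits are uniform given $w$. The proof of Lemma~\ref{lem:twins} therefore shows that the tensors are $k$-twins. The proof of Lemma~\ref{lem:average}, with $d_n(c)=1-\mat P_n[c,c]$ for $n\le N'$, gives expected error at least $(1-1/R)\Lambda(N',k)$. Deleting color $t$ from the first $N'$ modes again costs $1$, and Fact~\ref{fact} applies.
\end{proof}

\subsection{Hedged HOSVD}

Among the top $R+1$ eigenvectors, HOSVD always discards the last. Algorithm~\ref{alg} discards a random one other than the first.

\begin{algorithm}[H]
\caption{Hedged HOSVD}\label{alg}
\textbf{Input:} Gram matrices $\mat M_1(\X),\dots,\mat M_N(\X)$, rank $R\ge2$
\begin{algorithmic}[1]
\State $\gamma\gets1-1/R$
\For{$n=1$ to $N$}
\State Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mat M_n(\X)$, with $\lambda_{R+1}=0$ if $I_n=R$
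\If{$\lambda_{R+1}=0$}
\State $\mat A^{(n)}\gets$ top $R$ eigenvectors
\Else
\State Find $\tau>0$ such that the numbers $p_i=\max\{\tau/\lambda_i-\gamma,0\}$, $2\le i\le R+1$, sum to $1$
\State Draw $i$ with probability $p_i$, and set $\mat A^{(n)}\gets$ top $R+1$ eigenvectors except the $i$-th
\EndIf
\EndFor
\State \textbf{return} $\mat A^{(1)},\dots,\mat A^{(N)}$
\end{algorithmic}
\end{algorithm}

The analysis uses the fact that an optimal solution splits each Gram matrix without cross terms.

\begin{lemma}\label{lem:split}
Let $R\ge1$, let $\mat Q$ attain $\delta=L(\X,\mat r)$, and put $\Y=\mat Q\X$. Then
$\mat M_n(\X)=\mat M_n(\Y)+\mat M_n(\X-\Y)$ for every $n$. If $(\lambda_i,\mat u_i)$ are orthonormal eigenpairs of $\mat M_n(\X)$, then $\mat u_i^\intercal\mat M_n(\Y)\mat u_i=\pi_i\lambda_i$ for numbers $\pi_i$ with
\[
0\le\pi_i\le1,\qquad\sum_i\pi_i\le R,\qquad\sum_i(1-\pi_i)\lambda_i=\delta.
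\]
\end{lemma}

\begin{proof}
Write $\mat Y_{(n)}=\mat Q_n\mat X_{(n)}\mat Q'$, where $\mat Q'$ is the Kronecker product of the other projections, and let $\mat B=\mat X_{(n)}\mat Q'\mat X_{(n)}^\intercal$. By optimality, $\mat Q_n$ maximizes $\tr(\mat Q_n\mat B)$ among rank-$R$ projections, so it commutes with $\mat B$. Thus
\[
\mat Y_{(n)}(\mat X_{(n)}-\mat Y_{(n)})^\intercal=\mat Q_n\mat B(\mat I-\mat Q_n)=0,
\]
which gives the splitting. On the range of $\mat M_n(\X)$, the matrix $\mat M_n(\X)^{-1/2}\mat M_n(\Y)\mat M_n(\X)^{-1/2}$ now lies between $0$ and $\mat I$ and has rank at most $R$. Let $\pi_i$ be its diagonal entries in the eigenbasis, with $\pi_i=0$ when $\lambda_i=0$. The last identity is the trace of the splitting.
\end{proof}

\begin{lemma}\label{lem:hedged}
Algorithm~\ref{alg} has ratio at most $\max\bigl\{(1+\sqrt{\gamma N})^2,\,3R+1\bigr\}$, where $\gamma=1-1/R$.
\end{lemma}

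\begin{proof}
Use the notation of Lemma~\ref{lem:split}. Suppose first that $\lambda_1<3\lambda_{R+1}$ in some mode. Since $\sum_{i\le R+1}(1-\pi_i)\ge1$, we have $\lambda_{R+1}\le\delta$. Every output then has error at most $\norm{\X}^2\le R\lambda_1+\delta\le(3R+1)\delta$.

Now suppose that $\lambda_1\ge3\lambda_{R+1}$ in every mode. We claim that
\begin{equation}\label{eq:mode}
\E\norm{(\mat I-\mat P_n)\Y}^2\le\gamma\delta.
\end{equation}
The left side is zero if $\lambda_{R+1}=0$, so assume otherwise. Put $p_1=0$, $p_i=1$ for $i>R+1$, and $v_i=(p_i+\gamma)\lambda_i$. The left side of \eqref{eq:mode} is $\sum_i\pi_ip_i\lambda_i$, so the claim is equivalent to $\sum_i\pi_iv_i\le\gamma\sum_i\lambda_i$. It suffices to prove this when $\pi$ is the indicator of a set $J$ of size $R$.

The number $p_{R+1}$ is the largest of $p_2,\dots,p_{R+1}$, so it lies in $[1/R,1]$. Hence
$\lambda_{R+1}\le\tau\le(1+\gamma)\lambda_{R+1}$. We have $v_i\ge\tau$ for $2\le i\le R+1$ by definition, and $v_1\ge3\gamma\lambda_{R+1}\ge\tau$ because $\gamma\ge1/2$. If $J$ contains $s$ indices above $R+1$, it omits $s+1$ of the first $R+1$ indices. Therefore
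\[
\sum_{i\in J}v_i-\gamma\sum_i\lambda_i
\le\sum_{i=2}^{R+1}p_i\lambda_i-(s+1)\tau+s\lambda_{R+1}
\le\tau\sum_{i=2}^{R+1}\frac{p_i}{p_i+\gamma}-\tau\le0 .
\]
The last step uses the concavity of $x/(x+\gamma)$ and the identity $1/R+\gamma=1$. This proves \eqref{eq:mode}.

Since $\mat I-\mat P\preceq\sum_n(\mat I-\mat P_n)$, we get $\E\norm{(\mat I-\mat P)\Y}^2\le\gamma N\delta$. Finally, $\norm{(\mat I-\mat P)\X}\le\norm{(\mat I-\mat P)\Y}+\sqrt\delta$, and Minkowski's inequality gives the result.
\end{proof}

\FixedThm*

\begin{proof}
Theorem~\ref{thm:main} gives $1\le\rho_R(N,k)\le1+N/k^2$. This settles the first claim when $k>\sqrt N/2$ or $N$ is bounded. Otherwise $b=o(N)$, and Lemmas~\ref{lem:binary} and~\ref{lem:values} give the lower bound. For $k=1$, Lemma~\ref{lem:binary} gives $\rho_R(N,1)\ge(1-1/R)N-O(\log N)$, and Lemma~\ref{lem:hedged} gives the upper bound.
\end{proof}

\subsection{Rank One}

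At rank one, the issue is how far apart the best approximations of two twins can be. The following lemmas answer this in both directions. They are proved in Appendices~\ref{app:stable} and~\ref{app:far}.

\begin{lemma}\label{lem:stable}
Let $k$ be odd with $k^2\le N/4$, and let $\X,\X'$ be $k$-twins. If $\U,\V$ are rank-one tensors of norm $1$ with $\norm{\X-\U}\le\eta$ and $\norm{\X'-\V}\le\eta$, then
\[
\sqrt{1-\inner{\U,\V}^2}\le8\eta+4\eta^2\sqrt N/k .
\]
\end{lemma}

\begin{lemma}\label{lem:far}
Suppose that $\beta=\sqrt N/k$ exceeds a sufficiently large absolute constant. Let $\mat u_+,\mat u_-\in\R^2$ be unit vectors at angle $1/\sqrt N$. Then there are $k$-twins $\X_+,\X_-$ with $\norm{\X_\pm-\mat u_\pm^{\otimes N}}^2\le20/\beta$.
\end{lemma}

\OneThm*

\begin{proof}
For the upper bounds, scale so that $\norm{\X}=1$ and put $\delta=L(\X,\mat r)$. Write an optimal approximation as $\sqrt{1-\delta}\,\U$, where $\U=\bigotimes_n\mat u_n$ has unit factors. If $\mat P$ projects onto a unit rank-one tensor $\V$, the triangle inequality gives
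\begin{equation}\label{eq:triangle}
\sqrt{\err(\X,\mat P)}\le\sqrt\delta+\sqrt{1-\inner{\U,\V}^2}.
\end{equation}
We also have $\err(\X,\mat P)\le1$.

\emph{Upper bound for HOSVD.}
If $\delta\ge1/(\kappa\sqrt N)$, the error is at most $\kappa\sqrt N\delta$. So assume that $\delta<1/(\kappa\sqrt N)$ and that $N$ is large. By Lemma~\ref{lem:split}, $\mat M_n(\X)=(1-\delta)\mat u_n\mat u_n^\intercal+\mat B$, with $\mat B\succeq0$ and $\tr\mat B=\delta$. Let $\mat v_n$ be a top eigenvector, at angle $\theta\in[0,\pi/2]$ from $\mat u_n$. Then $1-\delta\le\lambda_1\le(1-\delta)\cos^2\theta+\delta$, so $\theta=o(1)$.

If $\theta>0$, take a unit vector $\mat w\perp\mat v_n$ in the span of $\mat u_n$ and $\mat v_n$. From $\mat w^\intercal\mat M_n(\X)\mat v_n=0$ we get
\[
(1-\delta)\sin\theta\cos\theta=|\mat w^\intercal\mat B\mat v_n|\le\delta/2.
\]
Thus $\theta\le(1+o(1))\delta/2$, uniformly over modes and inputs. For $\V=\bigotimes_n\mat v_n$, it follows that
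\[
1-\inner{\U,\V}^2\le1-e^{-(1+o(1))N\delta^2/4}\le(\kappa+o(1))\sqrt N\,\delta.
\]
By \eqref{eq:triangle}, the ratio of HOSVD is at most $(\kappa+o(1))\sqrt N$.

\emph{Lower bound for $k=1$.}
Let $x$ attain $\kappa$, let $\delta=x/\sqrt N$, and let $\mat u,\mat w\in\R^2$ be unit vectors at angle $\pi/4$. Following \citet{bakshi}, take
$\X=\sqrt{1-\delta}\,\mat u^{\otimes N}+\sqrt\delta\,\mat w^{\otimes N}$.
Then $L(\X,\mat r)\le\delta$ and
\[
\mat M_n(\X)=(1-\delta)\mat u\mat u^\intercal+\delta\mat w\mat w^\intercal+O(2^{-N/2}).
\]
The top eigenvector $\mat v$ makes an angle $\theta=(1+o(1))\delta/2$ with $\mat u$.

In each mode independently, with probability $1/2$, apply the reflection across the line through $\mat v$. This preserves $L$ and every $\mat M_n$. The resulting tensor is within $o(1)$ of $\bigotimes_n\mat u'_n$, where the $\mat u'_n$ are independent and $\E\,\mat u'_n{\mat u'_n}^\intercal$ has eigenvalues $\cos^2\theta$ and $\sin^2\theta$. So every fixed $\mat P$ has expected error at least
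\[
1-\cos^{2N}\theta-o(1)=1-e^{-x^2/4}-o(1).
\]
Fact~\ref{fact} gives $\rho_1(N,1)\ge(\kappa-o(1))\sqrt N$. Since HOSVD is $1$-local, both asymptotic formulas follow.

\emph{Upper bound for general $k$.}
If $k^2>N/4$, Theorem~\ref{thm:main} gives ratio at most $5$. Otherwise, decrease $k$ by one if necessary to make it odd. The $k$-twins of $\X$ form a compact set of unit tensors that the algorithm knows. It selects a twin $\X'$ with the smallest optimal error and returns an optimal direction $\V$ for $\X'$, signed so that $\inner{\X',\V}\ge0$.

Both $\norm{\X-\U}^2$ and $\norm{\X'-\V}^2$ are at most $2-2\sqrt{1-\delta}\le2\delta$. By Lemma~\ref{lem:stable} and \eqref{eq:triangle}, the error is $O(\delta+N\delta^2/k^2)$. Use this bound when $\delta\le k/\sqrt N$, and use the bound $1$ otherwise. The ratio is $O(1+\sqrt N/k)$.

\emph{Lower bound for general $k$.}
We may assume that $\beta=\sqrt N/k$ is large. Take the twins from Lemma~\ref{lem:far}. Every rank-one projection satisfies
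\[
\norm{\mat P\mat u_+^{\otimes N}}^2+\norm{\mat P\mat u_-^{\otimes N}}^2\le1+\cos^N(1/\sqrt N)\le1+e^{-1/2}.
\]
Hence $\err(\X_+,\mat P)+\err(\X_-,\mat P)\ge1-e^{-1/2}-O(\beta^{-1/2})\ge1/3$. Both twins have optimal error at most $20/\beta$, so Fact~\ref{fact} gives $\rho_1(N,k)\ge\beta/120$.
\end{proof}

\section{Conclusion}

The factor $N$ for HOSVD is the first term of a sequence of optimal guarantees $\Lambda(N,k)\approx N/k^2$, one for each number $k<N/2$ of modes that can be examined together. Fixing the rank changes the leading constant for $k=1$, and rank one changes the growth rate. For every fixed rank, a constant ratio first becomes possible when $k$ is of order $\sqrt N$.

Two exact values remain open. For $k\ge N/2$, we have shown only that $1\le\rho(N,k)\le\Lambda(N,k)\le1+4/N$. For fixed $R$ and $k\ge2$, we have found the order of $\rho_R(N,k)$ but not its leading constant.

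\begin{thebibliography}{99}

\bibitem[Bakshi et~al.(2024)]{bakshi}
A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell, and E.~Tang.
Learning the closest product state. arXiv:2411.04283, 2024.

\bibitem[Calderbank and Shor(1996)]{cs}
A.~R. Calderbank and P.~W. Shor.
Good quantum error-correcting codes exist. \emph{Physical Review A}, 54:1098--1105, 1996.

\bibitem[Cedillo Vayson de Pradenne and Cotler(2026)]{cc}
C.~Cedillo Vayson de Pradenne and J.~Cotler.
Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148, 2026.

\bibitem[Cleve et~al.(1999)]{cgl}
R.~Cleve, D.~Gottesman, and H.-K. Lo.
How to share a quantum secret. \emph{Physical Review Letters}, 83:648--651, 1999.

\bibitem[De~Lathauwer et~al.(2000a)]{hosvd}
L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle.
A multilinear singular value decomposition. \emph{SIAM Journal on Matrix Analysis and Applications}, 21(4):1253--1278, 2000.

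\bibitem[De~Lathauwer et~al.(2000b)]{hooi}
L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle.
On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. \emph{SIAM Journal on Matrix Analysis and Applications}, 21(4):1324--1342, 2000.

\bibitem[Ehlich and Zeller(1964)]{ez}
H.~Ehlich and K.~Zeller.
Schwankung von Polynomen zwischen Gitterpunkten. \emph{Mathematische Zeitschrift}, 86:41--44, 1964.

\bibitem[Fahrbach and Ghadiri(2025)]{fg}
M.~Fahrbach and M.~Ghadiri.
A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.

\bibitem[Kolda and Bader(2009)]{kolda}
T.~G. Kolda and B.~W. Bader.
Tensor decompositions and applications. \emph{SIAM Review}, 51(3):455--500, 2009.

\bibitem[Linial and Nisan(1990)]{ln}
N.~Linial and N.~Nisan.
Approximate inclusion-exclusion. \emph{Combinatorica}, 10:349--365, 1990.

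\bibitem[Rivlin and Cheney(1966)]{rc}
T.~J. Rivlin and E.~W. Cheney.
A comparison of uniform approximations on an interval and a finite subset thereof. \emph{SIAM Journal on Numerical Analysis}, 3(2):311--320, 1966.

\bibitem[Steane(1996)]{steane}
A.~Steane.
Multiple-particle interference and quantum error correction. \emph{Proceedings of the Royal Society A}, 452:2551--2577, 1996.

\bibitem[Vannieuwenhoven et~al.(2012)]{sthosvd}
N.~Vannieuwenhoven, R.~Vandebril, and K.~Meerbergen.
A new truncation strategy for the higher-order singular value decomposition. \emph{SIAM Journal on Scientific Computing}, 34(2):A1027--A1052, 2012.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:values} and~\ref{lem:dual}}\label{app:aie}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
Let $T_k$ be the Chebyshev polynomial, and put $a=T_k(\frac{N+1}{N-1})$. Since $T_k$ is convex on $[1,\infty)$ and $T_k'(1)=k^2$, we have $a\ge1+2k^2/(N-1)$. The polynomial
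\[
p(x)=\frac{a-T_k\bigl(\frac{N+1-2x}{N-1}\bigr)}{a-1}
\]
vanishes at $0$ and maps $[1,N]$ into $[1,1+2/(a-1)]$. This gives the upper bound.

The lower bound uses the argument of \citet{ez} and \citet{rc}. Let $p$ be optimal and let $d=\max_{[0,N]}|p'|\ge1$. On $[0,N]$, the values of $p$ lie in $[-d/2,\Lambda+d/2]$. Markov's inequality for polynomials gives $d\le k^2(\Lambda+d)/N$. Hence $\Lambda\ge\Lambda/d\ge N/k^2-1$.

For $k=1$, the feasible polynomials are $p(x)=cx$ with $c\ge1$. For $k=2$, the function $p(x)/x$ is affine, at least $1$ at $x=1$, and at least $1/N$ at $x=N$. So $p(j)\ge j(N+1-j)/N$ for $j\in[N]$. The right side is itself feasible, and its maximum is the stated value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Linear programming duality for \eqref{eq:lambda} gives $y_j,z_j\ge0$ for $j\in[N]$ such that $\sum_jy_j=1$, $\sum_jz_j=\Lambda$, and $\sum_j(y_j-z_j)p(j)=0$ whenever $\deg p\le k$ and $p(0)=0$. Spread $y_j$ and $z_j$ uniformly over the sets of size $j$. For $1\le|T|\le k$,
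\[
\sum_{A\supseteq T}\bigl(y(A)-z(A)\bigr)=\binom N{|T|}^{-1}\sum_j(y_j-z_j)\binom j{|T|}=0.
\]
There are at most $(N+1)^k$ sets $T$ with $0\le|T|\le k$. By Carath\'eodory's theorem for cones, we can reduce the support of $y$ to at most that many sets while preserving all the sums $\sum_{A\supseteq T}y(A)$, including the total weight. Do the same for $z$. Inclusion--exclusion over the sets between $T$ and $S$ now gives the required identities.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

\begin{proof}
Write $\U=\bigotimes_n\mat u_n$ and $\V=\bigotimes_n\mat v_n$ with unit factors, and let $s_n=\sqrt{1-\inner{\mat u_n,\mat v_n}^2}$. We may assume that some $s_n>0$. Choose a set $B$ of modes with $s_n>0$ such that $D^2=\sum_{n\in B}s_n^2$ satisfies $\min\{1,\sum_ns_n^2\}\le D^2\le2$. Then $1-\inner{\U,\V}^2\le D^2$, so it suffices to bound $D$.

Let $\mat H=\sum_{n\in B}(\mat u_n\mat u_n^\intercal-\mat v_n\mat v_n^\intercal)$, where the $n$-th term acts on mode $n$. That term has nonzero eigenvalues $\pm s_n$, so $\norm{\mat H}\le\sum_{n\in B}s_n\le D\sqrt N$. Put
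\[
\zeta=2D\sqrt N,\qquad g(x)=\sin(k\arcsin x),\qquad\mat O=g(\mat H/\zeta).
\]
Since $k$ is odd, $g=\pm T_k$. Thus $\mat O$ is $k$-local and $\norm{\mat O}\le1$. For $|x|\le1/2$, we have $|g(x)|\le k|x|$ and $g'(x)\ge k-k^3x^2$. The second bound follows from $g'(\sin\phi)=k\cos(k\phi)/\cos\phi$, using $\cos(k\phi)\ge1-k^2\phi^2/2$ and $|\phi|\le\pi|x|/3$.

For $t\in[-1,1]$, let $\xi=\sum_{n\in B}\xi_n$, where the $\xi_n$ are independent and equal $\pm s_n$ with probabilities $(1\pm ts_n)/2$. The spectral distribution of $\mat H$ in $\U$ is the law of $\xi$ for $t=1$. In $\V$, it is the law for $t=-1$. Every subsum of $\xi$ has second moment at most $D^2+D^4\le3D^2$. In particular, $\norm{\mat O\U}$ and $\norm{\mat O\V}$ are at most $k/\sqrt N$. Expanding both sides of $\inner{\X,\mat O\X}=\inner{\X',\mat O\X'}$, around $\U$ and $\V$ respectively, gives
\begin{equation}\label{eq:gap}
\inner{\U,\mat O\U}-\inner{\V,\mat O\V}\le4\eta k/\sqrt N+2\eta^2.
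\end{equation}

To bound the left side from below, let $\xi_{-n}=\xi-\xi_n$. Then $\E(|\xi_{-n}|+s_n)^2\le8D^2$, and the mean value theorem gives
\begin{align*}
\frac{d}{dt}\,\E\,g(\xi/\zeta)
&=\sum_{n\in B}\frac{s_n}2\,\E\Bigl[g\Bigl(\frac{\xi_{-n}+s_n}{\zeta}\Bigr)-g\Bigl(\frac{\xi_{-n}-s_n}{\zeta}\Bigr)\Bigr]\\
&\ge\frac{D^2}{\zeta}\Bigl(k-\frac{8k^3D^2}{\zeta^2}\Bigr)
=\frac{kD}{2\sqrt N}\Bigl(1-\frac{2k^2}N\Bigr)\ge\frac{kD}{4\sqrt N}.
\end{align*}
Integrating over $[-1,1]$ shows that the left side of \eqref{eq:gap} is at least $kD/(2\sqrt N)$. Hence $D\le8\eta+4\eta^2\sqrt N/k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:far}}\label{app:far}

We add small rank-one terms to $\mat u_\pm^{\otimes N}$ and choose their weights so that the Gram matrices agree exactly. The terms may be complex, but they occur in conjugate pairs.

\begin{proof}
Unit vectors in $\mathbb C^2$, up to phase, form a round two-sphere under the distance $\theta(\mat z,\mat w)=\arccos|\mat z^*\mat w|$. Conjugation is a reflection whose fixed points are the real vectors. Let $\mathcal S$ be the space of real symmetric operators supported on the symmetric tensors in $(\R^2)^{\otimes k}$. For $\mat O\in\mathcal S$, put
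\[
\Gamma(\mat z)=\operatorname{Re}\bigl[(\mat z\mat z^*)^{\otimes k}\bigr]\in\mathcal S,\qquad
f_{\mat O}(\mat z)=\tr(\mat O\Gamma(\mat z)),\qquad
|\mat O|=\max_{\mat z}|f_{\mat O}(\mat z)|.
\]

\emph{Step 1: two estimates.}
For $\theta=\theta(\mat z,\mat w)$, we claim that
\begin{equation}\label{eq:two}
|f_{\mat O}(\mat z)-f_{\mat O}(\mat w)|\le2k\theta\,|\mat O|,\qquad
\bigl|(\mat z^*)^{\otimes k}\mat O\,\mat w^{\otimes k}\bigr|\le(1+\sin\theta)^k|\mat O|.
\end{equation}
Along a unit-speed geodesic, $f_{\mat O}$ is a trigonometric polynomial of degree at most $2k$. Bernstein's inequality gives the first estimate.

For the second, assume by continuity that $0<\theta<\pi/2$. After changing phases, write $\mat z=c\mat a+s\mat b$ and $\mat w=s\mat a+c\mat b$, where $\mat a,\mat b$ are orthonormal, $c>s>0$, and $2c^2=1+\sin\theta$. The Laurent polynomial
\[
h(\omega)=2^{-k}(\mat a^*+\omega^{-1}\mat b^*)^{\otimes k}\,\mat O\,(\mat a+\omega\mat b)^{\otimes k}
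\]
has degree at most $k$, and it equals $f_{\mat O}((\mat a+\omega\mat b)/\sqrt2)$ when $|\omega|=1$. By the maximum principle, $|h(\omega)|\le|\omega|^k|\mat O|$ for $|\omega|\ge1$. The quantity to be bounded is $(2cs)^k|h(c/s)|\le(2c^2)^k|\mat O|$, which proves \eqref{eq:two}.

The vectors $\mat z^{\otimes k}$ span the symmetric tensors, so \eqref{eq:two} also shows that $|\cdot|$ is a norm on $\mathcal S$. Let $|\cdot|_*$ be its dual under the trace pairing.

\emph{Step 2: nets.}
Let $\epsilon=1/(8k)$. For each sign, let $\mathcal N_\pm$ be maximal among the conjugation-invariant sets that contain $\mat u_\pm$ and have pairwise distances at least $\epsilon$. Every point $\mat z$ is within $2\epsilon$ of $\mathcal N_\pm$. Otherwise we could add both $\mat z$ and $\bar{\mat z}$ if they are at least $\epsilon$ apart, and their real midpoint if they are not.

If $|\mat O|=1$, then \eqref{eq:two} shows that either $f_{\mat O}\ge1/2$ somewhere on $\mathcal N_+$ or $f_{\mat O}\le-1/2$ somewhere on $\mathcal N_-$. By the separation theorem,
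\begin{equation}\label{eq:ball}
\{\Delta\in\mathcal S:|\Delta|_*\le1/2\}\subseteq
\operatorname{conv}\bigl(\Gamma(\mathcal N_+)\cup-\Gamma(\mathcal N_-)\bigr).
\end{equation}
By comparing areas, a ball of radius $(j+1)\epsilon$ contains $O(j^2)$ points of either net $\mathcal N$. For $\mat z\in\mathcal N$ and large $\beta$, this gives
\begin{equation}\label{eq:rows}
\sum_{\mat w\in\mathcal N\setminus\{\mat z\}}e^{-N\theta(\mat z,\mat w)^2/4}
\le\sum_{j\ge1}O(j^2)\,e^{-j^2\beta^2/256}\le\frac1\beta .
\end{equation}

\emph{Step 3: cross terms.}
Choose representatives of the net points so that conjugate points have conjugate representatives. For conjugation-invariant weights $\nu\ge0$ on $\mathcal N$, the tensor $\X(\nu)=\sum_{\mat z}\sqrt{\nu_{\mat z}}\,\mat z^{\otimes N}$ is real and symmetric. We have
\[
\mat M_{[k]}(\X(\nu))=\sum_{\mat z}\nu_{\mat z}\Gamma(\mat z)+\mat C(\nu),\qquad
\mat C(\nu)=\sum_{\mat z\ne\mat w}\sqrt{\nu_{\mat z}\nu_{\mat w}}\,(\mat w^*\mat z)^{N-k}(\mat z\mat w^*)^{\otimes k}\in\mathcal S.
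\]
For $\theta\ge\epsilon$, we have $k\theta\le8k^2\theta^2$. Thus, if $\beta^2\ge34$,
\[
(\cos\theta)^{N-k}(1+\sin\theta)^k\le e^{-(N-k)\theta^2/2+k\theta}\le e^{-N\theta^2/4}.
\]
Combining this with \eqref{eq:two}, \eqref{eq:rows}, and $2\sqrt{\nu_{\mat z}\nu_{\mat w}}\le\nu_{\mat z}+\nu_{\mat w}$ gives
$|\mat C(\nu)|_*\le\beta^{-1}\sum_{\mat z}\nu_{\mat z}$.

\emph{Step 4: exact agreement.}
Let $K$ be the compact convex set of pairs $\nu=(\nu^+,\nu^-)$ of conjugation-invariant nonnegative weights on $\mathcal N_+$ and $\mathcal N_-$ with combined mass at most $10/\beta\le1$. Let $\X_\pm=\X(\mathbf 1_{\mat u_\pm}+\nu^\pm)$. Then
$\mat M_{[k]}(\X_+)-\mat M_{[k]}(\X_-)=\Phi(\nu)+\Psi(\nu)$, where
\begin{align*}
\Phi(\nu)&=\sum_{\mat z}\nu^+_{\mat z}\Gamma(\mat z)-\sum_{\mat z}\nu^-_{\mat z}\Gamma(\mat z),\\
\Psi(\nu)&=\Gamma(\mat u_+)-\Gamma(\mat u_-)+\mat C(\mathbf 1_{\mat u_+}+\nu^+)-\mat C(\mathbf 1_{\mat u_-}+\nu^-).
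\end{align*}
The map $\Phi$ is linear, and $\Psi$ is continuous. By Steps 1 and 3, $|\Psi(\nu)|_*\le2/\beta+3/\beta$. By \eqref{eq:ball}, the set $\Phi(K)$ contains the dual ball of radius $5/\beta$. Here the weights can be made conjugation-invariant because $\Gamma(\bar{\mat z})=\Gamma(\mat z)$.

The set-valued map $\nu\mapsto\{\nu'\in K:\Phi(\nu')=-\Psi(\nu)\}$ therefore has nonempty convex values and a closed graph. By Kakutani's fixed-point theorem, some $\nu\in K$ satisfies $\Phi(\nu)+\Psi(\nu)=0$. The corresponding tensors $\X_\pm$ are symmetric and have the same $\mat M_{[k]}$, so they are $k$-twins.

Finally, $\X_\pm-\mat u_\pm^{\otimes N}=\sum_{\mat z}a_{\mat z}\mat z^{\otimes N}$ with $0\le a_{\mat z}\le\sqrt{\nu^\pm_{\mat z}}$. By \eqref{eq:rows}, the Gram matrix of the tensors $\mat z^{\otimes N}$, $\mat z\in\mathcal N_\pm$, has norm at most $2$. Hence $\norm{\X_\pm-\mat u_\pm^{\otimes N}}^2\le20/\beta$.
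\end{proof}

\end{document}
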